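# Robust Linear Estimation of Multiple Signals Is NP-Hard When Each Signal Has Its Own Model Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck, Ben-Tal and Eldar studied the linear estimation of $N$ bounded signals that are observed, in exchangeable noise, through one uncertain $n\times m$ matrix. They obtained a semidefinite program for the minimax mean-squared error whose size does not depend on $N$. We show that tractability is lost when each signal sees its own norm-bounded perturbation of the matrix. The problem remains convex and permutation invariant, and two $m\times n$ matrices still describe an optimal estimator. Nevertheless, computing either the minimax value or a minimax linear estimator to inverse polynomial accuracy is strongly NP-hard. This holds already for even $N$, Euclidean norm bounds and a known noise covariance. Both tasks are W[1]-hard in $N$, and under the exponential time hypothesis neither can be done in time $f(N)n^{o(N)}$. For Euclidean norm bounds we also give an algorithm with a matching exponent $O(N)$, a polynomial time approximation scheme and, for even $N$, a semidefinite program of size independent of $N$ that loses a factor of at most $\pi^2/8$.

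**Key words.** Minimax Mean-Squared Error – Multiple Signals – Structured Uncertainty – NP-Hardness – Parameterized Complexity – Semidefinite Programming

## 1. Introduction and Summary of Main Results

### 1.1. Minimax MSE Estimator: Multiple Signals with a Common Perturbation

Suppose that $N$ unknown vectors $x_k\in\mathbb R^m$ of bounded norm are to be recovered from the observations

$$y_k=(H_0+\Delta)x_k+w_k,\qquad 0\le k\le N-1. \tag{1}$$

The $n\times m$ matrix $H_0$ is given, and $\Delta$ is an unknown matrix with $\|\Delta\|\le\rho$. The noise vectors have mean zero, a common covariance $C$ and a common cross covariance $B$. Their joint covariance is thus the *elementary block circulant* matrix $\mathcal M(C,B)$, with diagonal blocks $C$ and all other blocks $B$. One seeks a linear estimator $\hat x=Gy$ with the smallest worst-case mean-squared error (MSE).

For one signal, Eldar, Ben-Tal and Nemirovski [10] reduced this problem to a semidefinite program (SDP). For $N$ signals, the worst-case squared bias is the maximum of a convex quadratic form over a product of balls, and such problems are in general NP-hard. Beck, Ben-Tal and Eldar [1] used symmetry to overcome this difficulty. They proved that $G$ may be taken to be $\mathcal M(G_0,G_1)$, and derived an SDP for $G_0,G_1$ whose size does not grow with $N$. Their formulation also allows $C$ to be uncertain. Related results for block circulant model matrices appear in [2].

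### 1.2. Minimax MSE Estimator: Multiple Signals with Individual Perturbations

In (1), all signals see the same $\Delta$. If the signals are recorded by different sensors of one type, or by one sensor that drifts, a more appropriate model is

$$y_k=(H_0+\Delta_k)x_k+w_k,\qquad \|\Delta_k\|\le\rho,\qquad 0\le k\le N-1. \tag{2}$$

This model has the same data and the same permutation symmetry as (1), and an optimal estimator is still elementary block circulant. Each signal taken alone is covered by [10]. It is therefore natural to expect that the result of [1] extends to (2).

Model (2) is a case of structured norm-bounded uncertainty. For such uncertainty, Bekri, Juditsky and Nemirovski [3] design linear estimators by minimizing efficiently computable upper bounds on the risk. Exact robust counterparts are known to be NP-hard for general structured uncertainty [4, 9]. Those hardness results do not settle (2), for two reasons.

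First, they allow data that distinguish between the individual uncertain parameters. In (2) the $N$ blocks are identical and interact only through their average.

Second, it may be hard to evaluate the worst-case MSE of an arbitrary estimator and yet easy to find the best one. The estimator in our problem is unconstrained, so a reduction has to make the difficulty appear at the optimum.

We are not aware of an earlier lower bound for (2).

### 1.3. Main Results

Throughout, the signals are real, the estimators are linear and the prior bounds are $\|x_k\|\le1$. Let $V$ be the minimax MSE per signal in (2).

Theorem 1 shows that, for an absolute constant $c$, each of the following tasks is strongly NP-hard:

- computing $V$ within $m^{-c}$;
- finding a linear estimator whose worst-case MSE per signal is at most $V+m^{-c}$.

The reduction maps the question whether a graph has a clique of size $\kappa$ to an instance with only $N=6(\kappa+2)$ signals. Hence no running time $f(N)n^{O(1)}$ is possible unless FPT = W[1], and no running time $f(N)n^{o(N)}$ is possible under the exponential time hypothesis (ETH).

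The hard instances have a known, specially constructed noise covariance. They become explicit SDPs if either the perturbations are required to coincide or the cross covariance is set to zero (Remark 1).

The lower bound is sharp in two respects. Theorem 2 gives an algorithm with exponent $O(N)$. It also gives a polynomial time approximation scheme, so that inverse polynomial accuracy cannot be replaced by a fixed accuracy. Finally, Theorem 3 shows that for even $N$, equating two multipliers in the SDP of [1] produces an estimator for (2) that is within a factor $\pi^2/8$ of optimal.

### 1.4. Organization of the Paper

Section 2 formulates the problem. Section 3 constructs data whose minimax value tests whether two given matrices are moments of a worst-case distribution of the signals. Section 4 shows that a few such moments force coordinates of the average signal to be, after scaling, nearly integers. Section 5 combines these facts to prove the lower bound, and Section 6 contains the upper bounds. The complexity results that we quote are stated in the appendix.

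## 2. Problem Formulation

We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_2$ for the spectral norm. The index $i$ always ranges over $\{0,1\}$. For a pair of matrices $X=(X_0,X_1)$ we put $\|X\|^2=\sum_i\|X_i\|^2$ and $\operatorname{Tr}X=\sum_i\operatorname{Tr}X_i$. Constants in $O(\cdot)$ are absolute.

The average of a sequence $\xi=(\xi_k)_{k=0}^{N-1}$ is denoted by $\langle\xi\rangle$ or $\bar\xi$. We split the sequence into $\xi_k^{(0)}=\bar\xi$ and $\xi_k^{(1)}=\xi_k-\bar\xi$, so that

$$\sum_i\langle\|\xi^{(i)}\|^2\rangle=\langle\|\xi\|^2\rangle. \tag{3}$$

Let $N\ge2$ and $n\ge m$. As in [1], the noise covariance is $\mathcal M(C_0+\Delta_C,B_0)$, where $\Delta_C$ is symmetric, $\|\Delta_C\|\le\rho_C$ and $C_0+\Delta_C\succeq0$. We assume $\mathcal M(C_0,B_0)\succ0$, which means that the matrices

$$W_0=\tfrac1N\big(C_0+(N-1)B_0\big),\qquad W_1=\tfrac{N-1}N(C_0-B_0)$$

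are positive definite. Every positive definite pair $(W_0,W_1)$ arises in this way, from

$$C_0=W_0+W_1,\qquad B_0=W_0-W_1/(N-1). \tag{4}$$

For model (2), define

$$\operatorname{Risk}(G)=\frac1N\max_{x_k,\Delta_k,\Delta_C}\mathbb E\|Gy-x\|^2,\qquad V=\min_G\operatorname{Risk}(G).$$

The choice $G=0$ shows that $V\le1$.

We identify $G=\mathcal M(G_0,G_1)$ with the pair $A=(A_0,A_1)$, where $A_0=G_0+(N-1)G_1$ and $A_1=G_0-G_1$. A *configuration* is a sequence $z_k=(x_k,u_k)\in\mathbb R^m\times\mathbb R^n$, $0\le k\le N-1$, with $\|x_k\|\le1$ and $\|u_k\|\le1$. Put $E_i=(I-A_iH_0,\ -\rho A_i)$ and

$$\operatorname{Bias}(A;z)=\sum_i\langle\|E_iz^{(i)}\|^2\rangle,\qquad \Gamma_N(A)=\max_z\operatorname{Bias}(A;z),$$

$$\operatorname{Var}(A)=\sum_i\operatorname{Tr}(A_iW_iA_i^T)+\frac{\rho_C}N\big\|A_0^TA_0+(N-1)A_1^TA_1\big\|.$$

The following reduction uses the arguments of [1].

**Lemma 1.** *Given any $G$, let $G_0$ and $G_1$ be the averages of its diagonal and off-diagonal blocks, and let $A$ be the corresponding pair. Then*

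$$\operatorname{Risk}(G)\ge\operatorname{Risk}(A)=\Gamma_N(A)+\operatorname{Var}(A).$$

*Proof.* The function Risk is convex, and it is invariant under simultaneous permutations of the block rows and block columns. Averaging over all permutations gives the inequality.

The matrix $\mathcal M(G_0,G_1)$ acts on the component $y^{(i)}$ as $A_i$. The worst-case variance per signal is $\operatorname{Var}(A)$, by the computation in the proof of [1, Theorem 3], which does not involve the model matrix. Write $\Delta_kx_k=\rho u_k$ with $\|u_k\|\le1$. By (3), the squared bias per signal is $\operatorname{Bias}(A;z)$.

Conversely, Bias is convex in $z$, so its maximum is attained at a configuration with all $\|x_k\|=1$. Such a configuration is realized by $\Delta_k=\rho u_kx_k^T$. □

*Remark 1.* Suppose that all $\Delta_k$ equal $\Delta$ and that $N$ is even. The largest squared bias per signal for this $\Delta$ is $\max_i\|I-A_i(H_0+\Delta)\|_2^2$. It is attained by equal signals, or by two opposite groups of $N/2$ signals. This identity leads to the SDP of [1].

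Suppose instead that $B_0=0$ in model (2). Then Risk is also invariant under a simultaneous sign change of one block row and the corresponding block column. Averaging gives $G_1=0$, and the problem becomes the single signal SDP of [1, Theorem 1].

## 3. Estimation Problems with Prescribed Least Favorable Moments

A minimax linear estimator is a best linear estimator for least favorable second moments of the signal; see, *e.g.*, [13]. Here we use this relation in reverse. We choose the moments first and then construct the data.

Fix $m\times m$ matrices $K_0,K_1$ with $\|K_i\|_2\le2$, a positive definite pair $M=(M_0,M_1)$ with $\operatorname{Tr}M\le2$, and $0<\varepsilon\le1/(2m)$. Define

$$P_i=(I+K_i^TK_i)^{-1},\qquad R_i=\tfrac15(M_iP_i^{-1}M_i)^{1/2},$$

$$F_i=R_iM_i^{-1},\qquad \Omega_i=(R_i^{-1}-M_i^{-1})^{-1}.$$

Since $I\preceq P_i^{-1}\preceq5I$ and the square root is operator monotone, $M_i/5\preceq R_i\preceq M_i/2$. Thus $\Omega_i$ is well defined, and

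$$F_i^TF_i=\tfrac1{25}(I+K_i^TK_i),\qquad \tfrac14M_i\preceq\Omega_i\preceq M_i,\qquad \Omega_i(I-F_i)^T=R_i=M_iF_i^T. \tag{5}$$

The last relation follows from $R_i\Omega_i^{-1}=I-F_i$. The singular values of $F_i$ lie in $[1/5,1/2]$.

The data of the estimation problem are

$$n=2m,\qquad\rho=1,\qquad\rho_C=0,\qquad H_0=\begin{pmatrix}0\\ \varepsilon^{-1}I\end{pmatrix}, \tag{6}$$

together with any symmetric $W_0,W_1$ satisfying

$$0\prec W_i-\Theta_i\Omega_i\Theta_i^T\preceq\varepsilon I,\qquad\text{where }\ \Theta_i=\begin{pmatrix}K_i\\ \varepsilon^{-1}I\end{pmatrix}. \tag{7}$$

We shall compare $V$ with

$$V^*=\tfrac2{25}+\sum_i\operatorname{Tr}\big((I-F_i)\Omega_i(I-F_i)^T\big).$$

By (5), every pair $Z$ of $m\times m$ matrices satisfies

$$\sum_i\operatorname{Tr}\big((I-F_i+Z_i)\Omega_i(I-F_i+Z_i)^T\big)=V^*-\tfrac2{25}+2\sum_i\operatorname{Tr}(Z_iM_iF_i^T)+\sum_i\operatorname{Tr}(Z_i\Omega_iZ_i^T). \tag{8}$$

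In Sections 3 to 5 we write the $2m$-dimensional disturbance as $(u_k,u_k')$, with $u_k,u_k'\in\mathbb R^m$. A configuration is *short* if all $u_k'=0$, and we then write it as $z_k=(x_k,u_k)$. Let $\mathcal L_i=\{(x,K_ix):x\in\mathbb R^m\}$. The *moments* and the *defect* of a short configuration are

$$Q_i(z)=\langle x^{(i)}x^{(i)T}\rangle,\qquad d(z)=\langle2-\|x\|^2-\|u\|^2\rangle+\sum_i\langle\operatorname{dist}^2(z^{(i)},\mathcal L_i)\rangle.$$

We call $z$ *tight* if $d(z)=0$. Finally, let

$$\delta(M)=\min\big\{\mathbb E\,d(z)+\|M-\mathbb EQ(z)\|^2\big\},$$

where the minimum is over finitely supported distributions of short configurations. This definition makes sense for any pair of symmetric matrices.

**Lemma 2.** *For the data (6)–(7), $V\le V^*-\delta(M)/350+O(m\varepsilon)$.*

*Proof.* For a pair $Z$ with $\|Z\|\le1$, consider the estimator

$$A_i=\big(-F_iP_iK_i^T,\ \ \varepsilon(I-F_iP_i+Z_i)\big).$$

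Then $A_i\Theta_i=I-F_i+Z_i$ and $\|A_i\|_2=O(1)$. By (7), $\operatorname{Var}(A)$ equals (8) up to $O(m\varepsilon)$.

Take any configuration, and let $z$ be the short configuration obtained by dropping $u'$. Put $\pi_k^{(i)}=P_i(x_k^{(i)}+K_i^Tu_k^{(i)})$. The bias in component $i$ is

$$F_i\pi^{(i)}-Z_ix^{(i)}-\varepsilon(I-F_iP_i+Z_i)u'^{(i)}.$$

By (3), the last term changes Bias by $O(\varepsilon)$.

The orthogonal projection of $z_k^{(i)}$ on $\mathcal L_i$ is $(\pi_k^{(i)},K_i\pi_k^{(i)})$. Hence (3) and (5) give

$$\sum_i\langle\|F_i\pi^{(i)}\|^2\rangle=\frac{2-d(z)}{25},\qquad \sum_i\langle\|\pi^{(i)}-x^{(i)}\|^2\rangle\le d(z). \tag{9}$$

Also, $\sum_i\langle\|Z_ix^{(i)}\|^2\rangle\le\|Z\|^2$. Expand the square and replace $\pi^{(i)}$ by $x^{(i)}$ in the cross term. By (9) and $\|F_i\|_2\le1/2$, we obtain

$$\sum_i\langle\|F_i\pi^{(i)}-Z_ix^{(i)}\|^2\rangle\le\frac{2-d(z)}{25}-2\sum_i\operatorname{Tr}(Z_iQ_i(z)F_i^T)+\sqrt{d(z)}\,\|Z\|+\|Z\|^2.$$

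Now add (8), and use $\sqrt d\,\|Z\|\le d/100+25\|Z\|^2$ or, more economically, $\sqrt d\,\|Z\|\le d/40+10\|Z\|^2$. Since $\Omega_i\preceq2I$, the latter gives

$$\operatorname{Risk}(A)\le V^*+O(m\varepsilon)+\max_{(d,Q)}\Big\{-\frac{3d}{200}+2\sum_i\operatorname{Tr}\big(Z_i(M_i-Q_i)F_i^T\big)+14\|Z\|^2\Big\}.$$

Here $(d,Q)$ ranges over the convex hull of the points $(d(z),Q(z))$, which is compact.

The expression in braces is convex in $Z$ and affine in $(d,Q)$. By the minimax theorem, we may choose $Z$ after $(d,Q)$. Take $Z_i=-F_i(M_i-Q_i)/14$, which is admissible because $\|M-Q\|\le3$. The expression becomes

$$-\frac{3d}{200}-\frac1{14}\sum_i\|F_i(M_i-Q_i)\|^2\le-\frac{d+\|M-Q\|^2}{350}\le-\frac{\delta(M)}{350}.\qquad\square$$

For an arbitrary estimator $A$, put

$$Z_i=A_i\Theta_i-(I-F_i),\qquad \omega(A)=\Big(\sum_i\operatorname{Tr}(Z_i\Omega_iZ_i^T)\Big)^{1/2}.$$

**Lemma 3.** *For the data (6)–(7) and every $A$, the following hold.*

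1. *If some distribution of tight configurations satisfies $\mathbb EQ_i(z)=M_i-\varepsilon I$ for both $i$, then $\operatorname{Risk}(A)\ge V^*+\omega(A)^2/2-8m\varepsilon$.*
2. *If $z$ is tight and $Q_i(z)\preceq2M_i$ for both $i$, then $\operatorname{Bias}(A;z)+\operatorname{Var}(A)\ge V^*-7\omega(A)$.*

*Proof.* For tight $z$ we have $u^{(i)}=K_ix^{(i)}$. The bias in component $i$ is therefore $(I-A_i\Theta_i)x^{(i)}=(F_i-Z_i)x^{(i)}$. Using (7), (8) and (9), and dropping the nonnegative terms $\operatorname{Tr}(Z_iQ_i(z)Z_i^T)$, we get

$$\operatorname{Bias}(A;z)+\operatorname{Var}(A)\ge V^*+\omega^2+2\sum_i\operatorname{Tr}\big(Z_i(M_i-Q_i(z))F_i^T\big). \tag{10}$$

If $0\preceq X_i\preceq2M_i$, then $X_i\preceq8\Omega_i$, and the Cauchy–Schwarz inequality gives

$$\Big|\sum_i\operatorname{Tr}(Z_iX_iF_i^T)\Big|\le\sqrt8\,\omega\cdot\tfrac12\sqrt{\operatorname{Tr}X}=\omega\sqrt{2\operatorname{Tr}X}. \tag{11}$$

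For part 1, take expectations in (10) and apply (11) with $X_i=\varepsilon I\preceq M_i$. The resulting bound is $V^*+\omega^2-4\omega\sqrt{m\varepsilon}\ge V^*+\omega^2/2-8m\varepsilon$.

For part 2, apply (11) to $X=M$ and to $X=Q(z)$, whose traces are at most $2$ and $1$. The total loss in (10) is at most $2(2+\sqrt2)\omega\le7\omega$. □

## 4. The Structure of Nearly Tight Configurations

A signal in a tight configuration is subject to only two quadratic equations. We now choose $K_0,K_1$ so that two moment conditions confine every signal to a finite set.

Let $N$ be divisible by $6$, let $m=2h+2$, and assume $N\le m$. Write $x=(\beta,v)$, where $\beta\in\mathbb R$ and $v=(v_j)_{j=-h}^h$. Define

$$b_j=\frac14+\frac j{4Nh},\qquad a_j=\frac{1-b_j}{1+b_j},\qquad \nu_j=\sqrt{1-b_j^2},\qquad D=\operatorname{Diag}\Big(\sqrt{\tfrac{4b_j}{1+b_j}}\Big),$$

$$K_0=\operatorname{Diag}(0,D),\qquad K_1=\operatorname{Diag}(2,D). \tag{12}$$

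We have $0<b_j<1/3$, $D\prec I$ and $a_j=1-D_{jj}^2/2\in(1/2,1)$. A short configuration is tight exactly when, for all $k$,

$$u_k=\big(2(\beta_k-\bar\beta),\,Dv_k\big),\qquad\|x_k\|=\|u_k\|=1.$$

Let $p_*=(1,0)$ and $p_j=(b_j,\nu_je_j)$, where $e_j$ is the $j$th unit vector. Suppose that all signals are taken from these points and that $\bar\beta=1/2$. Then the above choice of $u_k$ gives a tight configuration, because $(2b_j-1)^2+4b_j(1-b_j)=1$.

Define

$$g(x)=\sum_j\frac{v_j^2}{a_j}-(1+\beta)^2,\qquad \ell(Q)=\operatorname{Tr}\big(\operatorname{Diag}(-1,a_{-h}^{-1},\dots,a_h^{-1})(Q_0+Q_1)\big).$$

Then

$$g(p_j)=0,\qquad g(p_*)=-4,\qquad\ell(Q(z))=\langle g(x)\rangle+1+2\bar\beta. \tag{13}$$

Finally, let $\sigma_j(z)=N\bar v_j/\nu_j$. For signals taken from the above points, $\sigma_j$ counts the copies of $p_j$.

**Lemma 4.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $0\le\gamma\le1$, and let $z$ be a random short configuration, with finite support and $\bar\beta\ge0$, such that*

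$$\mathbb E\,d(z)\le\gamma,\qquad|\mathbb E\bar\beta^2-\tfrac14|\le\gamma,\qquad|\mathbb E\,\ell(Q(z))-\tfrac23|\le\gamma.$$

*Then $\mathbb E|\bar\beta-\frac12|$ and all $\mathbb E\operatorname{dist}(\sigma_j(z),\mathbb Z)$ are at most $m^{c_1}\gamma^{c_2}$.*

*Proof.* All random variables below are bounded by $m^{O(1)}$. Call a nonnegative one *small* if its expectation is at most $m^{c_1}\gamma^{c_2}$. The constants may change at each of the finitely many steps, but they do not depend on $k$ or $j$. Smallness is preserved by multiplication by $m^{O(1)}$, by sums of $m^{O(1)}$ terms and, by Jensen's inequality, by square roots.

Write $X\lesssim Y$ if $(X-Y)_+$ is small, and $X\approx Y$ if $|X-Y|$ is small. A relation asserted on an event is understood to be multiplied by the indicator of that event. Since $\mathbb E|X|=\mathbb EX+2\mathbb E(-X)_+$,

$$X\gtrsim0\ \text{ and }\ \mathbb EX\le m^{c_1}\gamma^{c_2}\quad\text{imply}\quad X\approx0. \tag{14}$$

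The defect is small, and $\|u_k^{(i)}-K_ix_k^{(i)}\|\le\sqrt5\operatorname{dist}(z_k^{(i)},\mathcal L_i)$. Thus, for every $k$,

$$\beta_k^2+\|v_k\|^2\approx1,\qquad4(\beta_k-\bar\beta)^2+\|Dv_k\|^2\approx1. \tag{15}$$

*Step 1: $\bar\beta\approx1/2$.* Since $D\prec I$, (15) gives $4(\beta_k-\bar\beta)^2\gtrsim\beta_k^2$. Apply this to the largest $\beta_k$, which satisfies $\beta_k\ge\bar\beta\ge0$. Taking square roots yields $2\bar\beta\lesssim\beta_k\le1$, so $1/4-\bar\beta^2\gtrsim0$. By (14), $\bar\beta^2\approx1/4$, and hence $\bar\beta\approx1/2$.

It follows from (15) that each signal $(\beta,v)$ satisfies $\|Dv\|^2\approx4\beta(1-\beta)$. Therefore

$$\|v\|^2\approx(1-\beta)(1+\beta),\qquad\sum_ja_jv_j^2\approx(1-\beta)^2. \tag{16}$$

*Step 2: one third of the signals are near $p_*$.* We use the identity

$$(1+\beta)a_j-(1-\beta)=(1+a_j)(\beta-b_j). \tag{17}$$

Since $a_h\le a_j\le a_{-h}$, relations (16) and (17) imply

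$$(1-\beta)(\beta-b_{-h})\gtrsim0,\qquad(1-\beta)(\beta-b_h)\lesssim0.$$

Call a signal *high* if $\beta>1/2$, and *low* otherwise. A high signal has $\beta-b_h\ge1/6$. Thus it has $\beta\approx1$, $\|v\|\approx0$ and $g\approx-4$. A low signal has $1-\beta\ge1/2$, and thus $|\beta-1/4|\lesssim1/(4N)$.

Let $N_*$ be the number of high signals. From $\sum_k\beta_k\approx N/2$ we get

$$\Big|\frac N2-N_*-\frac{N-N_*}4\Big|\lesssim\frac14,\qquad\text{that is,}\qquad\Big|N_*-\frac N3\Big|\lesssim\frac13.$$

Every integer $t$ satisfies $|t|\le\frac32(|t|-\frac13)_+$. Hence $N_*\approx N/3$.

*Step 3: each low signal is near some $(b_j,\pm\nu_je_j)$.* Expanding the square and using (16), we find

$$\sum_j\frac{v_j^2}{a_j}\big((1+\beta)a_j-(1-\beta)\big)^2=(1+\beta)^2\sum_ja_jv_j^2-2(1-\beta^2)\|v\|^2+(1-\beta)^2\sum_j\frac{v_j^2}{a_j}\approx(1-\beta)^2g(x).$$

Put $\psi(x)=\sum_jv_j^2(\beta-b_j)^2$. By (17) and $(1+a_j)^2\ge4a_j$, the left-hand side is at least $4\psi(x)$. For a low signal, $1/4\le(1-\beta)^2\le4$, so $g(x)\gtrsim\psi(x)$. Together with Step 2, this gives

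$$N\big(\langle g(x)\rangle+\tfrac43\big)\gtrsim\sum_{k\ \mathrm{low}}\psi(x_k)\ge0.$$

By (13), the left-hand side has expectation $N(\mathbb E\,\ell(Q(z))-\frac23)+N(1-2\mathbb E\bar\beta)$. The hypothesis and Step 1 allow us to apply (14). We conclude that $\psi\approx0$ for every low signal.

For such a signal, let $b_j$ be a point closest to $\beta$ among $b_{-h},\dots,b_h$. For $l\ne j$ we have $|\beta-b_l|\ge1/(8Nh)$, and hence $v_l\approx0$. Consequently $v_j^2\approx1-\beta^2\gtrsim1/2$. Using $\psi\approx0$ once more, we get $\beta\approx b_j$ and $|v_j|\approx\nu_j$.

Thus, for every signal and every $j$, the distance from $v_j/\nu_j$ to $\{-1,0,1\}$ is small. Summing over the signals completes the proof. □

## 5. Hardness of the Multiple Signals Estimation Problem

It remains to encode a hard problem in the second moments of the counts $\sigma_j$. The idea comes from the NP-hardness of membership in the correlation polytope, due to Pitowsky [15]. We need a version with an explicit gap and with few nonzero counts, and we prove it directly.

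Consider an input graph on $\{1,\dots,t\}$ and an integer $2\le\kappa\le t$. We speak of the *yes case* if the graph has a clique of size $\kappa$, and of the *no case* otherwise.

Let $q=6t^3$ and $\phi(r)=r+2tr^2$ for $1\le r\le t$. These numbers form a Sidon set of a standard kind: for $r\ne r'$, the residue of $\phi(r)-\phi(r')$ modulo $q$ is nonzero and determines $(r,r')$. Indeed, the residue determines the integer $\phi(r)-\phi(r')$. This integer determines $r-r'$ by reduction modulo $2t$, and then it determines $r+r'$.

Define a graph $\mathcal G$ with *ordinary* vertices $(\tau,\xi)$, where $0\le\tau\le\kappa$ and $\xi\in\mathbb Z_q$, and with one more vertex $o$. Its edges are as follows:

- $o$ is adjacent to every ordinary vertex;
- for $\tau\ge1$, $(\tau,\xi)$ is adjacent to $(0,\xi')$ if $\xi-\xi'=\phi(r)$ for some $r$;
- for distinct $\tau,\tau'\ge1$, $(\tau,\xi)$ is adjacent to $(\tau',\xi')$ if $\xi-\xi'=\phi(r)-\phi(r')$ for some edge $\{r,r'\}$ of the input graph.

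A clique of $\kappa+1$ ordinary vertices has one vertex for each $\tau$. By the Sidon property, it yields a clique of size $\kappa$ in the input graph. Thus, in the no case, every clique of $\mathcal G$ has at most $\kappa+1$ vertices.

In the yes case, a clique $r_1,\dots,r_\kappa$ gives the $q$ cliques

$$S_\xi=\{o,(0,\xi)\}\cup\{(\tau,\xi+\phi(r_\tau)):1\le\tau\le\kappa\},\qquad\xi\in\mathbb Z_q.$$

Each ordinary vertex belongs to exactly one of them.

Number the vertices of $\mathcal G$ as $1,\dots,h$, where $h=(\kappa+1)q+1$, and set

$$N=6(\kappa+2),\qquad m=2h+2,\qquad\theta=1/(16h^3).$$

Note that $N\le m=O(t^4)$. Define a symmetric $h\times h$ matrix $Y$ as follows, for distinct ordinary vertices $j,l$:

$$Y_{oo}=\theta,\qquad Y_{oj}=\theta/q,\qquad Y_{jj}=2h\theta,\qquad Y_{jl}=\begin{cases}\theta&\text{if $j,l$ are adjacent},\\0&\text{otherwise}.\end{cases}$$

Let $\eta$ be the diagonal of $Y$. Let $\widetilde{\mathbb E}$ be the linear functional on polynomials of degree at most two in $s=(s_1,\dots,s_h)$ given by

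$$\widetilde{\mathbb E}1=1,\qquad\widetilde{\mathbb E}s_j=\eta_j,\qquad\widetilde{\mathbb E}s_js_l=Y_{jl}.$$

**Lemma 5.**

1. *In both cases, $Y\succeq2\eta\eta^T$.*
2. *In the yes case, $\widetilde{\mathbb E}$ is the expectation under a distribution on indicator vectors of cliques of $\mathcal G$.*
3. *In the no case, there is a quadratic polynomial $\Psi$, with coefficients bounded by $m^{O(1)}$, such that $\widetilde{\mathbb E}\Psi=-\theta$ and $\Psi\ge0$ on $\mathbb Z^h\cap[-2N,2N]^h$.*

*Proof.* 1. The ordinary block of $Y/\theta$ is $2hI$ plus an adjacency matrix, so it dominates $hI$. At a vector with entry $\zeta_o$ and ordinary part $\zeta$, the quadratic form of $Y/\theta$ is therefore at least

$$\zeta_o^2-\frac2q|\zeta_o|\sqrt h\,\|\zeta\|+h\|\zeta\|^2\ge\frac12(\zeta_o^2+\|\zeta\|^2).$$

Thus $Y\succeq(\theta/2)I$, whereas $\|\eta\|^2\le4h^3\theta^2=\theta/4$.

2\. Give weight $\theta/q$ to each $S_\xi$. Next, give each edge between ordinary vertices the weight that raises the total weight of the cliques containing it to $\theta$. Each ordinary vertex is now covered with weight at most $h\theta$. Raise this to $2h\theta$ by weighting its singleton. The total weight is at most $\theta+h^2\theta/2+2h^2\theta<1$, and the remainder goes to the empty set.

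3\. Let

$$\Psi(s)=s_o\Big(\kappa+1-\sum_{j=1}^hs_j\Big)+h\sum_{\substack{j<l\\ \text{nonadjacent}}}s_js_l+4N^2h^3\sum_{j=1}^hs_j(s_j-1).$$

The functional $\widetilde{\mathbb E}$ vanishes on the last two terms, and $\sum_jY_{oj}=(\kappa+2)\theta$. Hence $\widetilde{\mathbb E}\Psi=-\theta$.

On the indicator vector of a clique, the first term is nonnegative and the others vanish. On any other $0/1$ vector, the first term is at least $-h$ and the second is at least $h$. On the remaining integer points of the cube, the third term is at least $8N^2h^3$, while the first two have total absolute value at most $6N^2h+2N^2h^3$. □

We now pass from $s$ to signals. Take $N_\alpha(s)$ copies of the point $p_\alpha$, where

$$N_*(s)=N/3,\qquad N_j(s)=N_{-j}(s)=s_j\quad(1\le j\le h),\qquad N_0(s)=2N/3-2\sum_js_j.$$

These numbers sum to $N$. Since $b_j+b_{-j}=2b_0=1/2$, the first coordinate of the mean $\mu(s)=N^{-1}\sum_\alpha N_\alpha(s)p_\alpha$ is identically $1/2$. If $s$ indicates a clique, then $\sum_js_j\le\kappa+2$, all the counts are nonnegative, and we obtain a tight configuration $z(s)$. Its moments are given by the quadratic polynomials

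$$Q_0[s]=\mu(s)\mu(s)^T,\qquad Q_1[s]=\frac1{N^2}\sum_{\{\alpha,\alpha'\}}N_\alpha(s)N_{\alpha'}(s)(p_\alpha-p_{\alpha'})(p_\alpha-p_{\alpha'})^T,$$

where the sum is over unordered pairs. Define $M_i^*=\widetilde{\mathbb E}Q_i[s]$.

The identity $Q_0[s]+Q_1[s]=N^{-1}\sum_\alpha N_\alpha(s)p_\alpha p_\alpha^T$ holds for all real $s$. Together with (13), it gives

$$\operatorname{Tr}M^*=1,\qquad(M_0^*)_{\beta\beta}=\tfrac14,\qquad\ell(M^*)=\tfrac23. \tag{18}$$

**Lemma 6.** *Let $K_0,K_1$ be given by (12).*

1. *In both cases, $M_i^*\succeq\frac12Q_i(z(0))\succeq0$.*
2. *In the yes case, $M^*=\mathbb EQ(z)$ for a distribution of tight configurations.*
3. *In the no case, $\delta(M^*)\ge m^{-c_0}$ for an absolute constant $c_0$.*

*Proof.* 1. By Lemma 5, every affine function $\zeta_0+\zeta^Ts$ satisfies

$$\widetilde{\mathbb E}(\zeta_0+\zeta^Ts)^2\ge\zeta_0^2+2\zeta_0\zeta^T\eta+2(\zeta^T\eta)^2\ge\zeta_0^2/2.$$

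This proves the claim for $i=0$.

For $i=1$, observe that $\sum_lY_{jl}\le(\kappa+2)Y_{jj}$ for every $j$, so $\widetilde{\mathbb E}[s_jN_0(s)]\ge0$. Also, $\sum_j\eta_j\le1/8$, so $\widetilde{\mathbb E}N_0(s)\ge N/3=N_0(0)/2$. Since the entries of $Y$ are nonnegative, $\widetilde{\mathbb E}[N_\alpha N_{\alpha'}]\ge0$ for all $\alpha\ne\alpha'$. The only nonzero term of $Q_1[0]$ belongs to the pair $\{*,0\}$, and this term retains at least half of its weight in $M_1^*$.

2\. This follows from part 2 of Lemma 5.

3\. Take a distribution attaining $\delta(M^*)$. Replacing $z$ by $-z$ preserves $d$ and $Q$, so we may assume $\bar\beta\ge0$. Put $\gamma=2m\sqrt{\delta(M^*)}$. If $\gamma>1$, there is nothing to prove. Otherwise, (18) shows that the hypotheses of Lemma 4 hold.

Homogenize $\Psi$ to a quadratic form in $h+1$ variables, and evaluate it at $(2\bar\beta,\sigma_1,\dots,\sigma_h)$. The result is a quadratic form in $\bar x$, so it can be written as $\operatorname{Tr}(\Phi Q_0(z))$ with $\|\Phi\|\le m^{O(1)}$. By construction, $\operatorname{Tr}(\Phi Q_0[s])=\Psi(s)$ identically. Thus $\operatorname{Tr}(\Phi M_0^*)=-\theta$.

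Let $\hat\sigma$ be an integer vector nearest to $(\sigma_1,\dots,\sigma_h)$. It lies in $[-2N,2N]^h$, so $\Psi(\hat\sigma)\ge0$. Therefore

$$\operatorname{Tr}(\Phi Q_0(z))\ge-m^{O(1)}\Big(|2\bar\beta-1|+\sum_j|\sigma_j-\hat\sigma_j|\Big).$$

Take expectations, and use Lemma 4 and $\|M_0^*-\mathbb EQ_0(z)\|\le\gamma$. We obtain $\theta\le m^{O(1)}(\gamma^{c_2}+\gamma)$. Since $\theta\ge m^{-O(1)}$, the claim follows. □

We can now prove the main result.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Given a graph on $t$ vertices and $2\le\kappa\le t$, one can construct in polynomial time an instance of (2) such that:*

- *$N=6(\kappa+2)$, $n=2m=O(t^4)$, $\rho=1$ and $\rho_C=0$;*
- *$H_0$ has full column rank and $\mathcal M(C_0,B_0)\succ0$;*
- *all data are rational, with numerators and denominators bounded by $m^{O(1)}$.*

*Whether the graph has a clique of size $\kappa$ can then be decided in polynomial time from either of the following:*

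*(a) a rational number within $m^{-c}$ of $V$;*

*(b) a rational matrix $G$ with $\operatorname{Risk}(G)\le V+m^{-c}$.*

*Consequently, both tasks are strongly NP-hard, and neither has a fully polynomial time approximation scheme unless P = NP. For any computable $f$, neither task can be done on these instances in time $f(N)n^{O(1)}$ unless FPT = W[1], or in time $f(N)n^{o(N)}$ unless ETH fails.*

*Proof.* Let $\varepsilon=m^{-c}$, where $c$ is a large integer. Apply the construction of Section 3 to the matrices (12) and to $M_i=M_i^*+\varepsilon I$. By Lemma 6 and (18), $M_i\succ0$ and $\operatorname{Tr}M\le2$.

The construction uses square roots and inverses only of positive numbers and positive definite matrices with eigenvalues between $m^{-O(1)}$ and $m^{O(1)}$. Hence $V^*$ and $\Theta_i\Omega_i\Theta_i^T$ can be computed to any inverse polynomial accuracy in polynomial time. Let $W_i$ be a symmetric rational approximation of $\Theta_i\Omega_i\Theta_i^T+\frac\varepsilon2I$, with a common denominator $m^{O(1)}$ and spectral error less than $\varepsilon/2$. Then (7) holds, and (4) gives $C_0$ and $B_0$.

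In the yes case, Lemmas 2, 3 and 6 give

$$V^*-8m\varepsilon\le V\le V^*+O(m\varepsilon). \tag{19}$$

In the no case, $\delta(M)\ge\frac12\delta(M^*)-\|M-M^*\|^2\ge\frac12m^{-c_0}-2m\varepsilon^2$. Lemma 2 then gives

$$V\le V^*-m^{-c_0}/700+O(m\varepsilon). \tag{20}$$

For large $c$, a number within $\varepsilon$ of $V$ distinguishes (19) from (20). This settles (a).

For (b), average $G$ as in Lemma 1 to obtain $A$ with $\operatorname{Risk}(A)\le V+\varepsilon$. Compute within $\varepsilon$ the number

$$J=\operatorname{Bias}(A;z(0))+\operatorname{Var}(A).$$

This requires no maximization, since $z(0)$ is explicit. In the no case,

$$J\le\operatorname{Risk}(A)\le V^*-m^{-c_0}/700+O(m\varepsilon).$$

In the yes case, (19) and part 1 of Lemma 3 give $\omega(A)=O(\sqrt{m\varepsilon})$. By Lemma 6, part 2 of Lemma 3 applies to $z(0)$, and so

$$J\ge V^*-O(\sqrt{m\varepsilon}).$$

For large $c$, the two cases are again separated.

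Since $V\le1$, a relative error $\varepsilon$ implies an additive error of at most $\varepsilon$. The complexity statements now follow from Lemma 7 in the appendix, because $N=O(\kappa)$ and $n=t^{O(1)}$. □

## 6. Matching Algorithms and an SDP Approximation

In this section $H_0$, $\rho$, $\rho_C$ and the positive definite nominal covariance are arbitrary. Estimators are returned as pairs $(A_0,A_1)$.

The approximation scheme below uses a standard sampling argument, going back to Maurey. The same factor $1-1/r$ appears in the grid approximation of quadratic optimization over a simplex [5].

**Theorem 2.** *For rational data, $2\le r\le N$ and $0<\varepsilon<1$, one can compute an estimator $A$ with*

$$\operatorname{Risk}(A)\le(1-1/r)^{-2}\,V+\varepsilon$$

*in time $(rn)^{O(r)}$ times a polynomial in the input length and $\log(1/\varepsilon)$. For $r=N$, the same time suffices to obtain $\operatorname{Risk}(A)\le V+\varepsilon$ and to compute $V$ within $\varepsilon$.*

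*Proof.* Let $\Gamma_r(A)$ be the maximum of Bias over configurations of length $r$, with the same $E_0,E_1$. By convexity, $\Gamma_r(A)\ge\tau$ if and only if the $2r+1$ quadratic equations

$$\|x_k\|^2=\|u_k\|^2=1\quad(0\le k<r),\qquad\operatorname{Bias}(A;z)=\tau+\xi^2$$

have a real solution $(z,\xi)$. Lemma 8 and bisection therefore evaluate $\Gamma_r$ within the stated time.

The function $\Gamma_r+\operatorname{Var}$ is convex and equals $1$ at $A=0$. Its minimizers thus satisfy $\sum_i\lambda_{\min}(W_i)\|A_i\|^2\le1$. By Lemma 9, we can minimize it within $\varepsilon/2$. This proves the assertion for $r=N$.

For general $r$, draw $r$ members of a configuration of length $N$ independently and uniformly. By convexity, the term $i=0$ of Bias does not decrease in expectation. The term $i=1$ is a sample variance, and in expectation it is multiplied by $1-1/r$. The same argument applies with $r$ and $N$ exchanged. Hence

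$$(1-1/r)\Gamma_N\le\Gamma_r,\qquad(1-1/N)\Gamma_r\le\Gamma_N.$$

The estimator found above therefore satisfies

$$\operatorname{Risk}(A)\le(1-1/r)^{-1}\big((1-1/N)^{-1}V+\varepsilon/2\big),$$

which implies the claim. □

Next, let $\widehat\Gamma(A)$ be the minimum of $\tau+\lambda$ subject to

$$\begin{pmatrix}\tau I&(I-A_iH_0)^T&0\\ I-A_iH_0&I&-\rho A_i\\0&-\rho A_i^T&\lambda I\end{pmatrix}\succeq0,\qquad i=0,1. \tag{21}$$

Up to a shift of $\tau$ and a factor $N$, minimizing $\widehat\Gamma+\operatorname{Var}$ is the SDP of [1, Theorem 3] for unit Euclidean balls, with the added constraint $\lambda_0=\lambda_1$. Its size is independent of $N$.

We analyze it by sign rounding, as in Nesterov's $\pi/2$ theorem [14]. Symmetry reduces the rounding to the plane, where the better constant $\pi^2/8$ is familiar; compare [6].

**Theorem 3.** *If $N$ is even, then every $A$ satisfies*

$$\Gamma_N(A)\le\widehat\Gamma(A)\le\frac{\pi^2}8\Gamma_N(A). \tag{22}$$

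*In particular, a minimizer of $\widehat\Gamma+\operatorname{Var}$ has $\operatorname{Risk}\le\frac{\pi^2}8V$.*

*Proof.* By Schur's complement, (21) says that $E_i^TE_i\preceq\operatorname{Diag}(\tau I,\lambda I)$. Together with (3), this gives the first inequality.

By semidefinite duality, $\widehat\Gamma(A)$ is the maximum of $\sum_i\operatorname{Tr}(E_iX_iE_i^T)$ over $X_i\succeq0$ such that both diagonal blocks of $X_0+X_1$ have trace one. Choose an optimal extreme point. If some $X_i$ had rank at least two, the symmetric perturbations supported on its range would form a space of dimension at least three. A nonzero one would preserve both traces, contradicting extremality. Thus $X_i=\mu_i\mu_i^T$ for some vectors $\mu_0,\mu_1$.

The $x$-part of $\mu_0\cos\varphi+\mu_1\sin\varphi$ traces an ellipse, possibly degenerate. In principal axes it has the form

$$a\cos(\varphi-\varphi_0)+a'\sin(\varphi-\varphi_0),\qquad a\perp a',\qquad\|a\|^2+\|a'\|^2=1.$$

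Replace the cosine and the sine by their signs, and treat the $u$-part in the same way. This gives a function $\zeta(\varphi)$ with values in the product of the two unit balls. Its first Fourier harmonic is $\frac4\pi(\mu_0\cos\varphi+\mu_1\sin\varphi)$.

Let half of the $z_k$ equal $\zeta(\varphi)$ and the other half $\zeta(-\varphi)$. The first harmonics of $z_k^{(0)}$ and $z_k^{(1)}$ are $\frac4\pi\mu_0\cos\varphi$ and $\pm\frac4\pi\mu_1\sin\varphi$. By Bessel's inequality, the average of $\operatorname{Bias}(A;z)$ over $\varphi$ is at least

$$\frac8{\pi^2}\sum_i\|E_i\mu_i\|^2=\frac8{\pi^2}\widehat\Gamma(A).$$

This proves (22). The last assertion follows because $\operatorname{Var}\ge0$. □

*Example.* Let $m=1$, $n=N=2$, $\rho=1$ and $H_0=(0,1/\varepsilon)^T$. With $a=\cos\frac\pi8$ and $b=\sin\frac\pi8$, take

$$A_0=(-b,\ \varepsilon(1-a)),\qquad A_1=(-a,\ \varepsilon(1-b)).$$

As $\varepsilon\to0$, the matrices $E_0,E_1$ tend to $(a,b,0)$ and $(b,a,0)$. In the limit, checking the sign patterns gives $\Gamma_2=\max\{(a+b)^2,2a^2\}=1+1/\sqrt2$. The constraints (21) become

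$$a^2/\tau+b^2/\lambda\le1,\qquad b^2/\tau+a^2/\lambda\le1,$$

so $\widehat\Gamma=2$. Hence the constant $\pi^2/8\approx1.234$ in (22) cannot be lowered below $4-2\sqrt2\approx1.172$. We have not determined the best constant.

## Appendix

### A. Known Results

**Lemma 7 ([7, 8]).** *Deciding whether a graph on $t$ vertices has a clique of size $\kappa$ is NP-hard, and it is W[1]-hard with parameter $\kappa$. Unless ETH fails, it cannot be done in time $f(\kappa)t^{o(\kappa)}$ for any computable $f$. Here ETH is the assumption that 3-SAT has no algorithm running in time subexponential in the number of variables.*

**Lemma 8 ([11, Theorem 1.2 and Corollary 1.6]).** *Whether $k$ quadratic equations with integer coefficients in $\nu\ge2$ unknowns have a real solution can be decided in time $\nu^{O(k)}$ times a polynomial in the input length.*

**Lemma 9 ([12, Theorem 4.3.13]).** *Let a convex function on $\mathbb R^\nu$ be given by an oracle that evaluates it at rational points to any prescribed accuracy. The function can be minimized within $\varepsilon$ over a given ball in oracle time polynomial in $\nu$, the encoding length of the ball and $\log(1/\varepsilon)$.*

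## References

1. Beck, A., Ben-Tal, A., Eldar, Y.C.: Robust mean-squared error estimation of multiple signals in linear systems affected by model and noise uncertainties. Math. Program. **107**, 155–187 (2006)
2. Beck, A., Eldar, Y.C., Ben-Tal, A.: Mean-squared error estimation for linear systems with block circulant uncertainty. SIAM J. Matrix Anal. Appl. **29**, 712–730 (2007)
3. Bekri, Y., Juditsky, A., Nemirovski, A.: On robust recovery of signals from indirect observations. arXiv:2309.06563 (2023)
4. Ben-Tal, A., Nemirovski, A.: Robust convex optimization. Math. Oper. Res. **23**, 769–805 (1998)
5. Bomze, I.M., de Klerk, E.: Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. J. Global Optim. **24**, 163–185 (2002)
6. Briët, J., de Oliveira Filho, F.M., Vallentin, F.: The positive semidefinite Grothendieck problem with rank constraint. In: Proc. ICALP 2010, pp. 31–42
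7. Chen, J., Huang, X., Kanj, I.A., Xia, G.: Strong computational lower bounds via parameterized complexity. J. Comput. Syst. Sci. **72**, 1346–1367 (2006)
8. Downey, R.G., Fellows, M.R.: Fixed-parameter tractability and completeness II: On completeness for W[1]. Theoret. Comput. Sci. **141**, 109–131 (1995)
9. El Ghaoui, L., Lebret, H.: Robust solutions to least-squares problems with uncertain data. SIAM J. Matrix Anal. Appl. **18**, 1035–1064 (1997)
10. Eldar, Y.C., Ben-Tal, A., Nemirovski, A.: Robust mean-squared error estimation in the presence of model uncertainties. IEEE Trans. Signal Process. **53**, 168–181 (2005)
11. Grigoriev, D., Pasechnik, D.V.: Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. Comput. Complexity **14**, 20–52 (2005)
12. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin, 1988
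13. Juditsky, A., Nemirovski, A.: Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. Ann. Statist. **46**, 1603–1629 (2018)
14. Nesterov, Y.: Semidefinite relaxation and nonconvex quadratic optimization. Optim. Methods Softw. **9**, 141–160 (1998)
15. Pitowsky, I.: Correlation polytopes: their geometry and complexity. Math. Program. **50**, 395–414 (1991)
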